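# Descriptive k-Variable Patterns and Independent Systems of Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern with at most $k$ variables is descriptive of a finite set $S$ of words if its language contains $S$ and is inclusion-minimal with this property among such patterns. It has been open since 1980 whether descriptive $k$-variable patterns can be computed in polynomial time for every fixed $k$. Assuming the Exponential Time Hypothesis, we prove that this is the case if and only if the size of independent systems of word equations is bounded in terms of the number of unknowns, which is itself an old open problem. The equivalence is quantitative. In particular, under the Strong Exponential Time Hypothesis, the exponent of any polynomial time algorithm is at least $2^{k-7}-1$, whereas the exponent for the membership problem is linear in $k$.

## 1 Introduction

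A *pattern* is a word made of terminals and variables, and its *language* consists of the words obtained by substituting non-empty terminal words for the variables. For instance, $x_1\mathtt{a}x_2x_1$ generates $\mathtt{baab}$ and $\mathtt{abaaab}$. Angluin [2] proposed to explain a finite sample $S$ by a *descriptive* pattern, one whose language is minimal among the pattern languages containing $S$. She showed that finding a descriptive pattern of maximum length is NP-hard, and gave a polynomial time algorithm for patterns with one variable (see also [4]).

Shinohara [16] found further tractable classes. Fernau, Manea, Mercaş and Schmid [5, 6] developed his method and related the cost of computing descriptive patterns to the cost of the membership problem. For patterns with at most $k$ *repeated* variables, they obtain time $\mathcal O(n^{2k+2})$ on samples of size $n$. Their method does not apply to the smaller class of patterns with at most $k$ variables in total, and they record the polynomial time computability of descriptive patterns in this class as open [5, Section 5]. We call this *Angluin's problem*. The closest earlier negative result is due to Ko and Hua [11], who showed that the natural extension of Angluin's algorithm to two variables leads to an NP-complete subproblem. This obstructs one method, but gives no lower bound for the problem itself.

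We relate Angluin's problem to a question in combinatorics on words. A system of word equations is *independent* if deleting any equation enlarges its solution set. Independent systems in finitely many unknowns are finite [1, 7]. Let $\mathrm{IS}(k)$ be the supremum of their sizes for constant-free equations in $k$ unknowns. The problem of bounding $\mathrm{IS}(k)$ goes back to Culik and Karhumäki [3]. It is known that $4\le\mathrm{IS}(3)\le18$ [8, 13, 15]. To our knowledge, finiteness is open for every $k\ge4$.

Our main result (Theorem 3) states that, under the Exponential Time Hypothesis,

> descriptive $k$-variable patterns can be computed in polynomial time for every fixed $k$ and every finite alphabet if and only if $\mathrm{IS}(k)$ is finite for every $k$.

More precisely, let $\Delta_k$ be the analogue of $\mathrm{IS}(k)$ for equations with constants and nonerasing solutions. We give an algorithm with running time $n^{2k\Delta_k+\mathcal O(k)}$. Under the Strong Exponential Time Hypothesis, no algorithm has an exponent below $\Delta_{k-7}-1\ge2^{k-7}-1$. Hence, however the question on word equations is resolved, the efficiency obtained in [5] for $k$ repeated variables is out of reach for $k$ variables.

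The lower bound applies to algorithms that may return *any* descriptive pattern, and this is its main difficulty. A sample usually has many descriptive patterns that record accidental similarities of its words. We construct samples for which every such pattern is strictly more general than the patterns that encode solutions.

We do not decide either of the two equivalent questions. Our lower bound uses a finite alphabet that depends on $k$, and it says nothing about small values such as $k=2$. Section 3 proves the lower bound, Section 4 gives the algorithm and the equivalence, and Section 5 discusses inductive inference.

## 2 Preliminaries

Terminal alphabets are finite and have at least two letters. A *substitution* is a morphism that fixes all terminals and maps each variable to a non-empty word. It is *terminal* if these words contain no variables. The language $L(\alpha)$ is the set of images of $\alpha$ under terminal substitutions. We write $\alpha\sqsubseteq\beta$ if $\alpha$ is the image of $\beta$ under a substitution, and we identify patterns that differ only by a renaming of variables. The class of patterns with at most $k$ variables is $\mathrm{PAT}_{\mathrm{var}\le k}$.

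The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $\mathcal O(2^{\delta N})$. The strong version (SETH) implies that CNF-SAT cannot be solved in time $2^{(1-\varepsilon)N}|\varphi|^{\mathcal O(1)}$ for any $\varepsilon>0$ (see [10]).

### 2.1 Descriptive Patterns

A *sample* is a finite non-empty set of non-empty words, and its *size* is their total length. A pattern $\alpha\in\mathrm{PAT}_{\mathrm{var}\le k}$ is *$\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive* of $S$ if $S\subseteq L(\alpha)$ and no $\beta\in\mathrm{PAT}_{\mathrm{var}\le k}$ satisfies $S\subseteq L(\beta)\subsetneq L(\alpha)$.

**Lemma 1 (Angluin [2]).** *If $\alpha\sqsubseteq\beta$, then $L(\alpha)\subseteq L(\beta)$, and the converse holds if $|\alpha|=|\beta|$. Moreover, $L(\alpha)=L(\beta)$ if and only if $\alpha=\beta$.*

### 2.2 Independent Systems

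Let $\Delta_k\in\mathbb N\cup\{\infty\}$ be the supremum of all $d$ for which there are patterns $\alpha_1,\beta_1,\dots,\alpha_d,\beta_d$ with variables among $x_1,\dots,x_k$, and terminal substitutions $h_1,\dots,h_d$, such that
$$h_i(\alpha_j)=h_i(\beta_j)\iff i\ne j.\tag{1}$$
We call the $h_i$ *witnesses*. By encoding the terminals as distinct binary words of equal length, we may assume that the terminal alphabet is $\{\mathtt0,\mathtt1\}$.

**Proposition 1.** *$\Delta_k\le\mathrm{IS}(k+2)$ and $\mathrm{IS}(k)\le2^k\Delta_k$.*

*Proof.* For the first inequality, regard $\mathtt0$ and $\mathtt1$ as unknowns. For the second, note that a constant-free independent system has possibly erasing witnesses satisfying (1). At least a $2^{-k}$ fraction of them erase the same set of unknowns. Keep the corresponding equations, delete these unknowns from them, and prefix both sides of each equation with $\mathtt0$. □

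We use independent systems in the following form.

**Lemma 2.** *Let $d\le\Delta_q$ be finite. There are patterns $B_0,\dots,B_d$ over $\{\mathtt0,\mathtt1,\mathtt2,x_1,\dots,x_q\}$ and terminal substitutions $h_1,\dots,h_d$ such that, with $v_i:=h_i(B_0)$, we have $h_i(B_j)=v_i$ for $j\ne i$, while $h_i(B_i)$ does not commute with $v_i$.*

*Proof.* Start from (1) over $\{\mathtt0,\mathtt1\}$. Put $B_0=\mathtt2\alpha_1\cdots\alpha_d$, and obtain $B_j$ by replacing the factor $\alpha_j$ with $\beta_j$. Then $h_i(B_j)=v_i$ if and only if $j\ne i$. The words $v_i$ and $h_i(B_i)$ contain $\mathtt2$ exactly once. They are therefore distinct primitive words, and do not commute. □

**Proposition 2.** *$\Delta_k\ge2^k$.*

*Proof.* The equation $\mathtt0=\mathtt1$ shows $\Delta_0\ge1$. Given the data of Lemma 2, take a new variable $x$. For $e\in\{1,2\}$, extend $h_i$ to $h_{i,e}$ by $x\mapsto v_i^e$. For $1\le j\le d$ and $e\in\{1,2\}$, the equation $B_0^eB_jx=xB_jB_0^e$ is violated by $h_{j,3-e}$ and satisfied by the other $2d-1$ substitutions. Thus $\Delta_{q+1}\ge2\Delta_q$. □

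### 2.3 Frames

We also need a word that contains all short words of a certain kind, but has no long or close repetitions. Put
$$D=3k+2,\qquad E=2D+3,\qquad W=(k+2)(E+1).$$

**Lemma 3.** *For every $k$ there are pairwise disjoint finite sets $A_1,\dots,A_{4k+8}$ and a word $f=f_1\cdots f_{4k+7}$, where $f_s=f_{s,0}f_{s,1}\cdots f_{s,2k}$, such that:*

- *(F1) Any $W$ consecutive symbols of $f$ are distinct.*
- *(F2) No factor of length $E$ occurs twice in $f$.*
- *(F3) $f_{s,0}$ is a word of length $W$ over $A_s$.*
- *(F4) For $i\ge1$, $f_{s,i}$ is a word over $A_s\cup A_{s+1}$ that has every word of at most $D$ distinct symbols from $A_s\cup A_{s+1}$ as a factor.*

*Proof.* Let $|A_s|=Q$, where $Q$ is large, and let $|f_{s,i}|=(W+D)Q^{D+1}$ for $i\ge1$. Choose the symbols from left to right. Each is uniform among the symbols of its prescribed set that differ from the preceding $W-1$ symbols. Then (F1) and (F3) hold.

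The factors of length $E$ at two given positions agree with probability at most $(Q-W)^{-E}$. There are $\mathcal O(Q^{2D+2})$ pairs of positions, so (F2) fails with probability $\mathcal O(1/Q)$.

For (F4), fix a target word of $D$ distinct symbols, and cut $f_{s,i}$ into segments of length $W+D$. Whatever precedes a segment, its first $W$ symbols avoid those of the target with probability at least $1/2$. Given this, its last $D$ symbols spell the target with probability at least $(2Q)^{-D}$. So the target is missed with probability at most $\exp(-Q/2^{D+1})$. A union bound over the $\mathcal O(Q^D)$ choices of $s$, $i$ and the target completes the proof. □

We call $f$ the *frame* and the words $f_s$ its *stages*.

## 3 The Complexity of Computing Descriptive k-Variable Patterns

In this section we prove the following result.

**Theorem 1.** *For every $k\ge8$ there is a finite alphabet $\Sigma_k$ with the following property. Suppose that a $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive pattern for a sample of size $n$ over $\Sigma_k$ can be computed in time $\mathcal O(n^\rho)$, where $\rho\ge1$. Then, for every integer $d$ with $2\le d\le\Delta_{k-7}$, CNF-SAT with $N$ variables can be solved in time $2^{\rho N/(d-1)}|\varphi|^{\mathcal O(1)}$.*

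Put $q=k-7$, and fix the data of Lemmas 2 and 3. Let $\varphi$ be a CNF formula with Boolean variables $1,\dots,N$, at least one clause and no empty clause. As in the reduction of Pătraşcu and Williams [14] to the dominating set problem, we split the Boolean variables into groups. There are $d-1$ groups, each of size at most $\lceil N/(d-1)\rceil$, and $j(i)$ denotes the group of $i$. The witness $h_j$ will detect the truth values in group $j$ and no others.

**The patterns.** We use the $k$ variables $x_1,\dots,x_q,u,u',t_1,t_2,t_3,y,z$. Let $\xi_1,\dots,\xi_p$, with $p=k-3$, list those other than $u',y,z$. We introduce new terminals $\mathtt b,\mathtt l,\mathtt l',\mathtt r,\mathtt r',\mathtt s$, and *frame letters* $[a,i]$ for every frame symbol $a$ and $0\le i\le p$. All of these are called *delimiters*.

For an assignment $\mu\in\{0,1\}^N$ and $b\in\{1,2,3\}$, define
$$
\begin{aligned}
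\sigma_i(0)&=u\,B_{j(i)}\,u',\qquad \sigma_i(1)=u'\,B_{j(i)}\,u,\\
H(a)&=[a,0]\,\xi_1\,[a,1]\,\xi_2\cdots\xi_p\,[a,p],\\
R_b(\mu)&=\mathtt l\,u'\,\mathtt l'\,t_b\ \mathtt s\,\sigma_1(\mu_1)\,\mathtt s\cdots\mathtt s\,\sigma_N(\mu_N)\,\mathtt s\ \mathtt r\,u'\,\mathtt r'\,t_b .
\end{aligned}
$$
The factors $\sigma_i(\mu_i)$ are the *slots*. Replacing $u'$ by $u$ in $R_b(\mu)$ gives a pattern $\overline R_b$ that does not depend on $\mu$.

The *block* $\Pi_b(\mu)$ consists of $t_b\mathtt b$ followed by one *cell* for each position of the frame. The cell of a position carrying $a$ is $H(a)\overline R_b$, except at the first position of stage $2k+4$, where it is $H(a)R_b(\mu)$. This exceptional cell is called *active*.

Replacing every variable of a block by a new terminal $\mathtt c$ gives a word $C$ that depends neither on $b$ nor on $\mu$. Let
$$\alpha(\mu^1,\mu^2,\mu^3)=y\,\Pi_1(\mu^1)\,z\ \ C\ \ y\,\Pi_2(\mu^2)\,z\ \ C\ \ y\,\Pi_3(\mu^3)\,z,$$
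and $\alpha(\mu)=\alpha(\mu,\mu,\mu)$. The two copies of $C$ do not count as blocks.

**The sample.** Take a new terminal $\#$, and a new terminal $\hat x$ for each variable $x\ne u'$. For $1\le j\le d$, extend $h_j$ to $g_j$ by
$$u\mapsto v_j^2,\qquad u'\mapsto v_j,\qquad t_1,t_2,t_3\mapsto\#.$$
By Lemma 2,
$$g_j(\sigma_i(0))=g_j(\sigma_i(1))\iff j\ne j(i).\tag{2}$$
Thus $g_j(\Pi_b(\mu))$ depends only on $j$ and on the restriction of $\mu$ to group $j$. For $j=d$, it does not depend on $\mu$ at all. The sample $S$ consists of the following words.

- The word $w_0$ is the image of $\alpha(\mu)$ under $u'\mapsto\hat u$ and $x\mapsto\hat x$ for all other variables. This adapts the use of a pattern as a sample word in [5, Lemma 2].
- The word $w_1$ is the image of $\alpha(\mu)$ when $y,z,t_1,t_2,t_3$ are mapped to their hatted copies and the other variables according to $g_d$.
- For each clause $K$ there is a word $w_K=U_KCU_KCU_K$. Here $U_K$ is the concatenation, with an extra $\#$ at each end, of all distinct words $g_j(\Pi_1(\nu))$ such that $j<d$ and $\nu$ satisfies a literal of $K$ belonging to group $j$.

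Neither $w_0$ nor $w_1$ depends on $\mu$. The alphabet $\Sigma_k$ of all these terminals depends only on $k$. For fixed $k$ and $d$, the sample has size $2^{N/(d-1)}|\varphi|^{\mathcal O(1)}$ and can be constructed within the same time bound.

A *parse* of a word by a pattern $\gamma$ is a substitution mapping $\gamma$ to that word. Each occurrence of a symbol in $\gamma$ then *covers* an interval of the word, and the image of a variable is its *value*. A variable is *single* if it occurs once in $\gamma$, and *repeated* otherwise. We use three observations.

- **(O1)** Each factor $\hat y\hat t_b$ and $\hat t_b\hat z$ occurs exactly once in $w_0$ and exactly once in $w_1$. Hence, in a parse of either word, no repeated variable contains one of these factors in its value. In $w_0$, the factors $\mathtt l'\hat t_b$ and $\mathtt r'\hat t_b$ occur only in block $b$.
- **(O2)** The sequence of delimiters of any sample word is a concatenation of copies of the delimiter sequence of a block. Each copy starts with its only $\mathtt b$.
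- **(O3)** Suppose that a variable occurs directly after both $[a,i]$ and $[a',i]$, with $a\ne a'$ and $i<p$, or directly after both $\mathtt l$ and $\mathtt r$. Then its value contains no delimiter, in any parse of a sample word. Indeed, its first delimiter would have to be both $[a,i+1]$ and $[a',i+1]$, or both $\mathtt l'$ and $\mathtt r'$.

**Lemma 4.** *If $\mu$ satisfies $\varphi$, then $S\subseteq L(\alpha(\mu))$. If $S\subseteq L(\alpha(\mu^1,\mu^2,\mu^3))$, then $\mu^1$ satisfies $\varphi$.*

*Proof.* Clearly $w_0,w_1\in L(\alpha(\mu))$. If $\mu$ satisfies a literal of $K$ in group $j$, then $U_K=w'g_j(\Pi_1(\mu))w''$ with non-empty $w'$ and $w''$. Extending $g_j$ by $y\mapsto w'$ and $z\mapsto w''$ gives a parse of $w_K$.

Conversely, consider a parse $g$ of $w_K$ by $\alpha(\mu^1,\mu^2,\mu^3)$. By (O3), the values of the variables in $\Pi_1(\mu^1)$ contain no delimiters. By (O2), the delimiters of this block therefore cover exactly those of a copy of $C$, or of one of the words $g_j(\Pi_1(\nu))$ listed in $U_K$.

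The first alternative is impossible: the pattern has as many occurrences of $\mathtt c$ as $w_K$, so no value contains $\mathtt c$. In the second, comparing the words between corresponding delimiters shows that $g$ agrees with $g_j$ on $\xi_1,\dots,\xi_p$ and $u'$. It then shows that $g_j(\sigma_i(\mu^1_i))=g_j(\sigma_i(\nu_i))$ for all $i$. By (2), $\mu^1$ agrees with $\nu$ on group $j$, so it satisfies $K$. □

We must now control all other patterns that generate $S$. Fix $\gamma\in\mathrm{PAT}_{\mathrm{var}\le k}$ with $S\subseteq L(\gamma)$. Since $\gamma$ generates a word $w_K$, it contains no hatted letter.

The positions of $w_0$ correspond to those of $\alpha(\mu)$, so we may speak of the blocks, stages and cells of $w_0$. In each active cell, we call *critical* the positions from the $\hat u$ between $\mathtt l$ and $\mathtt l'$ up to the $\hat u$ between $\mathtt r$ and $\mathtt r'$, inclusive. A parse of $w_0$ is *clean* if all critical positions are covered by single variables.

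If $\gamma$ has a clean parse, then $\alpha(\mu)\sqsubseteq\gamma$ for every $\mu$. To see this, remove the hats in the values of the repeated variables, and map each single variable to the corresponding factor of $\alpha(\mu)$.

The next two lemmas treat the two possible behaviours of a parse of $w_0$.

**Lemma 5.** *Suppose that, in some parse of $w_0$ by $\gamma$, every cell contains a frame letter that is covered by a variable. Then $\gamma$ has a clean parse.*

*Proof.* A *piece* is a maximal non-empty factor of $\gamma$ without single variables. There are at most $k+1$ pieces. We shall move them away from the active cells.

Fix a block. By (O1), an occurrence of a repeated variable that meets the block lies inside it. Call a repeated variable *long* if its value contains a complete cell of this block. All occurrences of a long variable lie in this block by (O1), so its value contains fewer than $E$ complete cells by (F2). Consequently, an occurrence of any repeated variable meets at most $E+1$ cells of the block.

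*Claim 1.* A piece meets at most $W$ cells of the block.

*Proof (Claim 1).* Otherwise it completely covers $k(E+1)+1$ consecutive cells. Each of them has a frame letter covered by a repeated variable. This requires at least $k+1$ variable occurrences, two of which belong to the same variable. All these occurrences lie within $k(E+1)+1+2E\le W$ consecutive cells. So some frame letter occurs twice within $W$ consecutive cells, contradicting (F1). (Claim 1) □

It follows that each piece meets at most two stages, so the pieces meet at most $2k+2$ stages altogether. Choose stages $s\le2k+3$ and $s'\ge2k+5$ that no piece meets. Call the pieces between them *inner*. There are at most $k$ inner pieces, and no other piece meets the active cell.

The inner pieces involve only frame symbols from $A_{s+1}\cup\dots\cup A_{s'}$. Within this block, the other pieces involve none of these symbols. Hence a long variable that occurs in an inner piece occurs only in inner pieces. We shorten the value of each such variable by deleting all its complete cells except the first. This has the same meaning at every occurrence, because all cells have equal length and start with a letter $[a,0]$.

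*Claim 2.* Suppose that an inner piece begins in stage $r$. After shortening, its image occurs within the cells corresponding to $f_{r,i}$, for every $i\ge1$.

*Proof (Claim 2).* By Claim 1, (F1) and (F3), the cells met by the piece carry distinct symbols from $A_r\cup A_{r+1}$. In particular, a variable whose value contains a frame letter occurs at most once in the piece.

The new image is a factor of the concatenation of the undeleted cells. Each of these cells, except possibly the first and the last, has a frame letter covered by a variable of the piece. Each variable occurrence meets at most three undeleted cells. So at most $3k+2=D$ cells remain. In $w_0$, two cells of a block with the same frame symbol are equal as words, and the claim follows from (F4). (Claim 2) □

Move the $i$-th inner piece into the cells of $f_{r,2i-1}$, where $r$ is the stage in which it began. This preserves the order of the pieces. It avoids the active cell, which belongs to $f_{2k+4,0}$.

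Do the same in the other two blocks. The modifications are compatible, since every shortened variable occurs in only one block. Each gap next to a moved piece now contains a complete cell, so it has length at least $k$. It can therefore be distributed among the at most $k$ single variables that occupy this gap in $\gamma$. The result is a clean parse. □

**Lemma 6.** *Suppose that, in some parse of $w_0$ by $\gamma$, all frame letters of some cell are covered by terminals. Then $\alpha(\mu)\sqsubseteq\gamma$ for every $\mu$, or $\gamma=\alpha(\mu^1,\mu^2,\mu^3)$ for some assignments $\mu^1,\mu^2,\mu^3$.*

*Proof.* Unless stated otherwise, we refer to the given parse of $w_0$. In the given cell, the letters $\hat\xi_1,\dots,\hat\xi_p$ between the frame letters are the values of $p=k-3$ variables of $\gamma$. We call these the *letter variables*, and denote the one with value $\hat u$ by $U$. A factor of $\gamma$ is *plain* if it consists of terminals and letter variables.

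The first symbol $Y$ and the last symbol $Z$ of $\gamma$ cover $\hat y$ and $\hat z$, so they are variables other than the letter variables. They are distinct by (O1). Thus $\gamma$ has at most one further variable, which we call $V$. By (O1), if $Y$ is repeated, its value is $\hat y$ in every parse of $w_0$ or $w_1$. Likewise, if $Z$ is repeated, its value is $\hat z$.

*Claim 1.* If $Y$ is repeated, no occurrence of $Y$ is followed by a plain factor that reaches a critical position. If $Z$ is repeated, no occurrence of $Z$ is preceded by such a factor.

*Proof (Claim 1).* Let $Y\pi$ be a factor of $\gamma$, where $\pi$ is plain and ends at the first critical position of a block. Consider a parse of $w_1$. The image of $\pi$ starts at the beginning of a block. By (O3), the values of the letter variables contain no delimiters, so the delimiters of $\pi$ cover the initial delimiters of that block in order. The first cell forces $U\mapsto v_d^2$. The final factor $\mathtt lU$ of $\pi$ must then match the beginning of $\mathtt l\,v_d\,\mathtt l'\cdots$, which is impossible. The proof for $Z$ is the same from right to left, using $U\mathtt r'$. (Claim 1) □

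*Case 1: $Y$ and $Z$ are single.* Write $\gamma=Y\gamma'Z$. We use the following fact. If a factor of $w_0$ contains neither $\hat y$ nor $\hat z$, then replacing its hatted letters by $\mathtt c$ turns it into a factor of $C$.

If $\gamma'$ covers no $\hat y$ or $\hat z$, apply this replacement to the values of its variables. Then $\gamma'$ is mapped into a copy of $C$ in $\alpha(\mu)$, and $Y$ and $Z$ can cover the rest. Hence $\alpha(\mu)\sqsubseteq\gamma$.

Otherwise the value of $V$ contains $\hat y$ or $\hat z$. If $V$ is single, then $\gamma=Y\pi V\pi'Z$ with plain $\pi$ and $\pi'$. Map $\pi$ into the first copy of $C$ and $\pi'$ into the second. Again $\alpha(\mu)\sqsubseteq\gamma$.

Suppose that $V$ is repeated. By (O1), it has exactly one occurrence in each of the two factors $\hat zC\hat y$. The $\hat y$ before block 2 and the $\hat z$ after it can only be covered by $V$. So its value is $\hat zC\hat y$, and $\gamma$ has a factor $V\pi V$ in which $\pi$ is plain and covers block 2.

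In a parse of $w_1$, by (O2) and (O3), the delimiters of $\pi$ cover those of a block or of a copy of $C$. A block would force both $U\mapsto v_d^2$ and $U\mapsto v_d$. So all letter variables have value $\mathtt c$, and $\pi$ covers exactly a copy of $C$. Then the value of $V$ starts with $\hat y$ and ends with $\hat z$. It therefore contains some $\hat y\hat t_b$, contradicting (O1).

*Case 2: exactly one of $Y$ and $Z$ is repeated.* Let it be $Y$; the other case is symmetric. The first $\hat z$ lies between two occurrences of $Y$, so it is covered by $V$. By Claim 1, an occurrence of $V$ meets block 1. Since the value of $V$ contains $\hat z$, it must contain $\hat t_1\hat z$, so $V$ is single. Only $V$ and $Z$ can cover a letter $\hat z$, and thus
$$\gamma=Y\,\pi_1\,V\,\pi_2\,Y\,\pi_3\,Z$$
with plain $\pi_1,\pi_2,\pi_3$. The factor $\pi_2$ covers part of a copy of $C$. By Claim 1, $\pi_1$ and $\pi_3$ cover no critical position. The parse is clean.

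*Case 3: $Y$ and $Z$ are repeated.* By Claim 1, $V$ meets both block 1 and block 3. One occurrence cannot meet both, since it would cover the second and third $\hat y$, whereas $Y$ is repeated. So $V$ is repeated, and by (O1) its value occurs inside block 1 and inside block 3.

This value contains neither $\mathtt l'\hat t_1$ nor $\mathtt r'\hat t_1$. It therefore avoids both of $\mathtt l,\mathtt l'$, or both of $\mathtt r,\mathtt r'$. Assume the former; the latter is handled in the same way.

Then $\gamma$ has as many occurrences of $\mathtt l$ and $\mathtt l'$ as $w_0$ and $w_1$, so a parse of $w_1$ matches them in order. The variable between $\mathtt l$ and $\mathtt l'$ is mapped to $v_d$ in an active cell and to $v_d^2$ in the other cells. So two different variables have value $\hat u$ in the parse of $w_0$, and they must be $U$ and $V$.

Now every variable of $\gamma$ has a one-letter value. Up to renaming, $\gamma$ can differ from $\alpha(\mu)$ only in the choice between $u$ and $u'$ at the positions of $\hat u$. Name these two variables so that the parse of $w_1$ maps $u$ to $v_d^2$ and $u'$ to $v_d$.

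This parse matches all delimiters in order. Comparing the words between them fixes every choice outside the slots, and shows that each $x_i$ is mapped to $h_d(x_i)$. A slot in $w_1$ equals $v_d^4$ in an active cell and $v_d^5$ elsewhere. So each active slot of $\gamma$ contains exactly one $u'$, and the other slots contain none. This means that $\gamma=\alpha(\mu^1,\mu^2,\mu^3)$ for some assignments. □

*Proof (Theorem 1).* Construct $S$ and compute a $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive pattern $\gamma$. Accept if $\gamma$ has the form $\alpha(\mu^1,\mu^2,\mu^3)$ and $\mu^1$ satisfies $\varphi$. This takes time $2^{\rho N/(d-1)}|\varphi|^{\mathcal O(1)}$, and it never accepts an unsatisfiable formula.

Let $\mu$ satisfy $\varphi$. If $\alpha(\mu)\sqsubseteq\gamma$, then $S\subseteq L(\alpha(\mu))\subseteq L(\gamma)$ by Lemma 4. Descriptiveness and Lemma 1 then give $\gamma=\alpha(\mu)$. By Lemmas 5 and 6, $\gamma$ therefore has the required form in every case. By Lemma 4, $\mu^1$ satisfies $\varphi$, and we accept. □

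## 4 An Algorithm for Computing Descriptive k-Variable Patterns

Angluin [2] associates an automaton with each sample word and each possible substitution. Our algorithm runs all of these automata together. The new point is that $\Delta_k$ controls the number of reachable states. The counting argument is of the kind used for intersection-closed concept classes [9].

Let $S$ have size $n$, and let $\Gamma$ be the set of its letters. A *candidate* is a pair $(h,w)$, where $w\in S$ and $h$ maps $x_1,\dots,x_k$ to non-empty factors of $w$. There are at most $n^{2k}$ candidates.

For a word $\alpha$ over $\Gamma\cup\{x_1,\dots,x_k\}$, let $\lambda(\alpha)$ be the vector that lists the total number of terminal occurrences and the number of occurrences of each variable. Let
$$T(\alpha)=\{(h,w)\text{ a candidate}\mid h(\alpha)\text{ is a prefix of }w\}.$$
The *state* of $\alpha$ is $(\lambda(\alpha),T(\alpha))$. Since $\lambda(\alpha)$ determines every length $|h(\alpha)|$, the state determines which words of $S$ belong to $L(\alpha)$. It also determines the state of every one-symbol extension of $\alpha$.

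**Algorithm 1.**

1. Let $m$ be the length of a shortest word of $S$, and put $\mathcal P_0=\{\varepsilon\}$.
2. For $i=1,\dots,m$, form all one-symbol extensions of the members of $\mathcal P_{i-1}$. Let $\mathcal P_i$ contain one representative of each state obtained.
3. Among the retained patterns whose language contains $S$, return a longest one, breaking ties in favour of fewer distinct variables.

**Theorem 2.** *For every $k\ge1$, Algorithm 1 returns a $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive pattern of maximum length. If $\Delta_k$ is finite, it runs in time $n^{2k\Delta_k+\mathcal O(k)}$.*

*Proof.* By induction, $\mathcal P_i$ represents the states of all patterns of length $i$ over $\Gamma\cup\{x_1,\dots,x_k\}$. So the output $\alpha$ is optimal, in the sense of Step 3, among all $k$-variable patterns generating $S$.

Suppose that $\beta\in\mathrm{PAT}_{\mathrm{var}\le k}$ and $S\subseteq L(\beta)\subseteq L(\alpha)$. The second inclusion gives $|\beta|\ge|\alpha|$, so the lengths are equal. By Lemma 1, $\beta$ is obtained from $\alpha$ by replacing variables with single symbols. Since $\beta$ has at least as many variables as $\alpha$, this replacement is a renaming. Hence $\alpha$ is descriptive.

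To count states, fix a vector $\lambda$. For a set $T$ of candidates, let
$$P(T)=\{\beta\mid\lambda(\beta)=\lambda,\ T\subseteq T(\beta)\}.$$
Given any $\alpha$ with $\lambda(\alpha)=\lambda$, choose an inclusion-minimal subset $T'=\{(h_1,s_1),\dots,(h_d,s_d)\}$ of $T(\alpha)$ with $P(T')=P(T(\alpha))$. By minimality, for each $j$ there is a pattern $\beta_j$ with $\lambda(\beta_j)=\lambda$ such that $(h_i,s_i)\in T(\beta_j)$ exactly when $i\ne j$.

The words $h_i(\beta_j)$ and $h_i(\alpha)$ have equal length, and the latter is a prefix of $s_i$. Therefore $h_i(\alpha)=h_i(\beta_j)$ if and only if $i\ne j$. This is (1), so $d\le\Delta_k$.

Since $\alpha\in P(T')=P(T(\alpha))$, we have $T(\alpha)=\bigcap_{\beta\in P(T')}T(\beta)$. The state is thus determined by $\lambda$ and $T'$. Consequently, there are at most $(n+1)^{k+1}(n^{2k}+1)^{\Delta_k}$ states, and each is processed in time $n^{\mathcal O(k)}$. □

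Algorithm 1 needs no knowledge of $\Delta_k$. We can now state the main result.

**Theorem 3.** *Assuming ETH, the following statements are equivalent.*

1. *For every $k$ and every finite alphabet, $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive patterns can be computed in polynomial time.*
2. *For every $k$, the size of independent systems of constant-free word equations in $k$ unknowns is bounded.*
3. *For every $k$, Algorithm 1 runs in polynomial time.*

*The implications $2\Rightarrow3\Rightarrow1$ hold unconditionally.*

*Proof.* The unconditional implications follow from Proposition 1 and Theorem 2. Suppose that statement 1 holds and that $\mathrm{IS}(q)=\infty$ for some $q\ge1$. Then $\Delta_q=\infty$ by Proposition 1. Apply Theorem 1 with $k=q+7$. The exponent $\rho$ is fixed, while $d$ can be arbitrarily large. So 3-SAT is solvable in time $\mathcal O(2^{\delta N})$ for every $\delta>0$, contradicting ETH. □

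The following lower bound holds however the question on word equations is resolved.

**Corollary 1.** *Let $k\ge8$, and suppose that $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive patterns over $\Sigma_k$ can be computed in time $\mathcal O(n^\rho)$, where $\rho\ge1$. Under SETH,*
$$\rho\ \ge\ \Delta_{k-7}-1\ \ge\ 2^{k-7}-1.$$
*Under ETH, the same holds up to an absolute constant factor.*

*Proof.* Combine Theorem 1 with Proposition 2. □

*Remark 1.* Lemma 4 of the report [5] is stated for every class that contains all patterns $x_1\cdots x_m$. Its proof also requires the intermediate patterns of Shinohara's algorithm to belong to the class. The journal version [6] determines the classes to which the algorithm applies.

In particular, Corollary 1 cannot be circumvented by adding the patterns $x_1\cdots x_m$ to $\mathrm{PAT}_{\mathrm{var}\le k}$. For $k=1$ and $S=\{\mathtt{aaa},\mathtt{bbb}\}$, that algorithm would return $x_1x_2x_3$ and miss $x_1x_1x_1$. The result of [5] on repeated variables is not affected.

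## 5 Polynomial Time Inference of k-Variable Pattern Languages

Lange [12] showed that $k$-variable pattern languages can be inferred consistently from positive data in polynomial time, by a machine that may fall back on the uninformative hypothesis $x_1$. Fernau et al. [5] avoid such hypotheses by moving to the larger class of patterns with $k$ repeated variables. Their machine has update time $n^{\mathcal O(k)}$.

Our results show that some relaxation of this kind is necessary. A machine whose hypothesis is always $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive of the words seen so far computes descriptive patterns, since we can present it with the words of a sample. By Corollary 1, and assuming ETH, its update time over $\Sigma_k$ cannot be bounded by $F(k)\,n^{o(2^k)}$ for any function $F$. By Theorem 3, under the same assumption, such machines with polynomial update time exist for all $k$ and all finite alphabets exactly if every $\mathrm{IS}(k)$ is finite.

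It remains open whether Theorem 1 holds over a binary alphabet, and whether descriptive two-variable patterns can be computed in polynomial time. By Theorem 2, a positive answer to the second question would follow from $\Delta_2<\infty$.
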